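\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ha}{\mathcal{H}^{n-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\title{The cone measure and the surface measure\\ on general convex surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For a convex body $L\subset\R^n$ with the origin in its interior, let $\Delta(L)$ be the total variation distance between the cone measure and the normalized surface measure on $\partial L$. Naor and Romik proved that $\Delta=O(n^{-1/2})$ for $\ell_p^n$-balls with $p$ fixed. We show that for every symmetric convex body $K$ and every $\eps\in(0,1)$ there is a convex body $L$ with $(1-\eps)K\subset L\subset K$ and $\Delta(L)\le Ce^{-c\eps^4n}$. No linear transformation is needed. Without symmetry, and for $\eps\le n^{-1/2}$, we obtain $\Delta(L)\le C/(\eps n)$, which is optimal for $1/n\le\eps\le c/\sqrt n$. The perturbation cannot be replaced by a change of position: there are symmetric bodies all of whose linear images satisfy $\Delta\ge 1-Cn^{-1/4}$, and the order $n^{-1/4}$ is optimal.
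\end{abstract}

\section{Introduction and main results}

\subsection{Motivation, background and overview}

There are two natural ways to choose a random point on the boundary of a convex body $K\subset\R^n$ with the origin in its interior. One is the normalized surface measure $\sigma_K$. The other is the cone measure $\mu_K$, the law of the radial projection of a uniform point of $K$. The second is far easier to handle, because polar integration ties it to the volume. It is the measure in the concentration theorem of Gromov and Milman \cite{GM}, and on $\ell_p^n$-spheres it can be represented by independent random variables \cite{RR}.

It is also the measure used for random polytopes with vertices on $\ell_p^n$-spheres by H\"orrmann, Prochno and Th\"ale \cite{HPT}, and on general convex surfaces by Prochno, Th\"ale and Turchi \cite{PTT}. Those papers bound the isotropic constant, which is now known to be bounded for all convex bodies \cite{KL}. We take up a question about the model itself: does it matter which of the two measures is used? Put
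\[
\Delta(K):=\sup\{|\sigma_K(A)-\mu_K(A)|:A\subset\partial K\text{ Borel}\}.
\]
Then $\Delta(K)=0$ exactly when almost all tangent hyperplanes of $K$ are at the same distance from the origin, as for the ball, the cube and the cross-polytope.

Naor and Romik \cite{NR} discovered that $\Delta(\B_p^n)\le C_p/\sqrt n$, and Naor \cite{N} determined the dependence on $p$. These are the closest earlier results known to us. Other boundary measures of $\ell_p^n$-balls are studied in \cite{KMP}. For general bodies, Kolesnikov and Milman \cite{KM} treat the two measures by separate arguments.

A very flat box shows that $\Delta(K)$ need not be small. The natural general question is whether every symmetric convex body has a linear image with $\Delta\le C/\sqrt n$, or at least $\Delta=o(1)$. We attribute this question, from memory, to the closing remarks of \cite{N}. We prove
\begin{itemize}
\item[(i)] that the answer is negative: there are symmetric bodies for which the two measures overlap in mass at most $Cn^{-1/4}$ in every position, and this order is optimal;
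\item[(ii)] that the bound $C/\sqrt n$ nevertheless holds for every convex body, in every position, after a perturbation of relative size $n^{-1/2}$;
\item[(iii)] that for symmetric bodies a perturbation of any fixed size makes $\Delta$ exponentially small in $n$.
\end{itemize}
The idea of allowing a small perturbation of the body is modelled on Klartag's isomorphic slicing theorem \cite{Kl} and on Naor's isomorphic reverse isoperimetric problem \cite{N2}. Our construction is different. It removes thin caps whose bases lie at roughly one distance from the origin, and selects this distance by a connectedness argument.

Sections \ref{s:I} and \ref{s:II} state the results and Section \ref{s:pre} collects tools. Section \ref{s:cut} contains the basic construction. The remaining three sections contain the proofs.

\subsection{Main results I -- small perturbations}\label{s:I}

Throughout, $n\ge2$, convex bodies contain the origin in their interior, and symmetric means $K=-K$. The letters $c,C,c_0,\dots$ denote positive absolute constants.

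\begin{theorem}\label{t:exp}
Let $K\subset\R^n$ be a symmetric convex body and $\eps\in(0,1)$. There is a symmetric convex body $L$ with $(1-\eps)K\subset L\subset K$ and
\[
\Delta(L)\le Ce^{-c\eps^4n}.
\]
Moreover, outside a subset of $\partial L$ whose cone and surface measures are at most $Ce^{-c\eps^4n}$, all tangent hyperplanes of $L$ are at exactly the same distance from the origin.
\end{theorem}

\begin{remark}
Let $N\le e^{c\eps^4n/2}$. Coupling point by point, a sample of $N$ independent points from $\sigma_L$ and one from $\mu_L$ can be made identical with probability at least $1-Ce^{-c\eps^4n/2}$. So on $\partial L$ the random polytopes of \cite{PTT} cannot be told apart from those generated by the surface measure, even with exponentially many vertices.
\end{remark}

For very small perturbations we do not need symmetry.

\begin{theorem}\label{t:poly}
Let $K\subset\R^n$ be a convex body and $0<\eps\le n^{-1/2}$. There is a convex body $L$, symmetric if $K$ is, with $(1-\eps)K\subset L\subset K$ and
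\[
\Delta(L)\le\frac{51}{\eps n}.
\]
\end{theorem}

The next result shows that this rate is the right one, and that the decay in Theorem \ref{t:exp} cannot be faster than exponential in $n$.

\begin{proposition}\label{p:sharp}
Let $k=\lfloor n/2\rfloor$ and $K=\B_2^k\times n\B_2^{n-k}$. Let $\eps\ge1/n$ and let $L$ be any convex body with $(1-\eps)K\subset L\subset K$.
\begin{itemize}
\item[(a)] If $\eps\le 1/(20\sqrt n)$, then $\Delta(L)\ge c/(\eps n)$.
\item[(b)] If $\eps\le1/16$, then $\Delta(L)\ge e^{-C\eps n}$.
\end{itemize}
\end{proposition}

\begin{remark}
We do not know the best power of $\eps$ in Theorem \ref{t:exp}, or whether symmetry can be dropped there.
\end{remark}

\subsection{Main results II -- the best position}\label{s:II}

We now allow linear transformations as well. The quantity $1-\Delta$ is the mass that the two measures have in common.

\begin{theorem}\label{t:pos}
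\begin{itemize}
\item[(a)] Every isotropic symmetric convex body $K\subset\R^n$ satisfies $1-\Delta(K)\ge cn^{-1/4}$.
\item[(b)] For every symmetric convex body $K\subset\R^n$ and $\eps\in(0,1)$ there is a symmetric convex body $L$ with $(1-\eps)K\subset L\subset K$ and $1-\Delta(L)\ge c\min\{1,\eps n\}$.
\item[(c)] For every $n$ there is a symmetric convex body $K\subset\R^n$ such that
\[
1-\Delta(TL)\le C\,(n^{-1/4}+\eps n)
\]
for all $\eps\in[0,1)$, all convex bodies $L$ with $(1-\eps)K\subset L\subset K$ and all $T\in\mathrm{GL}(n)$.
\end{itemize}
\end{theorem}

\begin{remark}
Let $\delta_n(\eps):=\sup_K\inf_{L,T}\Delta(TL)$, with $K$ symmetric and $L,T$ as in (c). Theorem \ref{t:pos} says that $1-\delta_n(\eps)$ equals
\[
\min\{1,\,n^{-1/4}+\eps n\}
\]
up to absolute constants. The case $\eps=0$ is statement (i). Together with Theorem \ref{t:poly}, it follows that $\delta_n(\eps_n)\to1$ if $n\eps_n\to0$, while $\delta_n(\eps_n)\to0$ if $n\eps_n\to\infty$.
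\end{remark}

\section{Preliminaries}\label{s:pre}

\subsection{Basic notation}

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for volume in the appropriate dimension and $\Ha$ for Hausdorff measure. For a convex body $L$, we denote by $\|\cdot\|_L$ its Minkowski functional and by $\lambda_L$ its uniform probability measure. For a compact set $S$, put $h_S(y):=\max_{x\in S}\ip xy$ and $S^\circ:=\{h_S\le1\}$.

\subsection{Normals and total variation}

At almost every $x\in\partial L$ there is a unique outer unit normal $\nu(x)$. At such a point put
\[
y_L(x):=\frac{\nu(x)}{\ip{x}{\nu(x)}},\qquad Y_L(x):=\|y_L(x)\|.
\]
Thus $y_L(x)$ is the only $y\in L^\circ$ with $\ip xy=1$, and $1/Y_L(x)$ is the distance of the tangent hyperplane from the origin. If $L=S^\circ$ with $S$ compact, then $y_L\in S$ almost everywhere.

Since $\mathrm d\mu_L=\ip x\nu\de\Ha/(n|L|)$, the density of $\sigma_L$ with respect to $\mu_L$ is $Y_L/\overline Y_L$, where
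\[
\overline Y_L:=\int Y_L\de\mu_L=\frac{\Ha(\partial L)}{n|L|}.
\]
Hence
\begin{equation}\label{e:tv}
\Delta(L)=\frac12\int\Bigl|\frac{Y_L}{\overline Y_L}-1\Bigr|\de\mu_L,\qquad
1-\Delta(L)=\int\min\Bigl\{1,\frac{Y_L}{\overline Y_L}\Bigr\}\de\mu_L.
\end{equation}
For $\beta>0$ we have $\int|Y_L/\overline Y_L-Y_L/\beta|\de\mu_L=|1-\overline Y_L/\beta|\le\int|Y_L/\beta-1|\de\mu_L$. Therefore
\begin{equation}\label{e:beta}
\Delta(L)\le\int|Y_L/\beta-1|\de\mu_L .
\end{equation}
Note that $\Delta$ is invariant under rotations and dilations.

\subsection{Geometry of convex bodies}

Our main tool is the following form of Minkowski's first inequality.

\begin{lemma}\label{l:mink}
Let $L\subset\R^n$ be a convex body and $M\subset L$ a compact convex set of positive volume. Then
\[
\int\bigl(1-h_M(y_L)\bigr)\de\mu_L\le\frac1n\log\frac{|L|}{|M|},
\]
and the integrand is non-negative. In particular, if $h_M(y_L)\le1-\tau$ on a set of cone measure at least $1/2$, then $|M|\le e^{-\tau n/2}|L|$.
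\end{lemma}

\begin{proof}
Minkowski's inequality \cite[Section 7.2]{Sch} states that $\frac1n\int_{\partial L}h_M(\nu)\de\Ha\ge|L|^{1-1/n}|M|^{1/n}$. Hence $\int h_M(y_L)\de\mu_L\ge(|M|/|L|)^{1/n}\ge1+\frac1n\log(|M|/|L|)$. Also $h_M(y_L)\le h_L(y_L)=1$.
\end{proof}

\begin{lemma}\label{l:conn}
Let $(L_b)_{b>0}$ be uniformly bounded convex bodies whose volume is continuous in $b$. Let $W^+,W^-$ be closed subsets of $(0,\infty)\times\R^n$ whose sections satisfy $W_b^+\cup W_b^-=L_b$. Suppose that $W_b^+=L_b$ for some $b$ and $W_b^-=L_b$ for some $b$. Then there is $b$ for which both $|W_b^+|$ and $|W_b^-|$ are at least $|L_b|/2$.
\end{lemma}

\begin{proof}
By Fatou's lemma, $b\mapsto|W_b^\pm|$ is upper semicontinuous. So the two sets $\{b:|W_b^\pm|\ge|L_b|/2\}$ are closed. They are non-empty and cover $(0,\infty)$, so they intersect.
\end{proof}

We also use three classical facts. Cauchy's formula states that $\int_{\partial L}|\ip\nu e|\de\Ha=2|\pi_eL|$, where $\pi_e$ is the orthogonal projection along the unit vector $e$. Vaaler's theorem \cite{V} states that every section of $[-\frac12,\frac12]^m$ by a linear subspace has volume at least $1$. Kashin's theorem \cite{Ka} provides two orthonormal bases $u_1,\dots,u_n$ and $u_{n+1},\dots,u_{2n}$ of $\R^n$ with
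\begin{equation}\label{e:kashin}
\sum_{j=1}^{2n}|\ip{u_j}{e}|\ge c_0\sqrt n\,\|e\|,\qquad e\in\R^n .
\end{equation}

\section{Removing caps at a prescribed distance}\label{s:cut}

Fix a convex body $K\subset\R^n$ and $\eta\in(0,1/10]$. Choose a continuous $\chi:\R\to[0,1]$ that equals $1$ on $[-\eta,\eta]$ and vanishes outside $(-2\eta,2\eta)$. For $b>0$ put
\[
\varphi_b(y):=\eta\Bigl(1+\frac s8\Bigr)\chi(s),\qquad\text{where } s=\frac{\|y\|}b-1 .
\]
Write $d_x(y):=1-\ip xy$. This is affine in $y$, and non-negative for $x\in K$, $y\in K^\circ$. Define
\[
L_b:=\{x\in\R^n: d_x(y)\ge\varphi_b(y)\text{ for all }y\in K^\circ\}.
\]
Since $0\le\varphi_b\le2\eta$, we have $(1-2\eta)K\subset L_b\subset K$. The body $L_b$ is symmetric if $K$ is, and
\[
\|x\|_{L_b}=\max_{y\in K^\circ}\frac{\ip xy}{1-\varphi_b(y)}
\]
is jointly continuous in $(b,x)$.

Call $y\in K^\circ$ \emph{active} at $x\in\partial L_b$ if $d_x(y)=\varphi_b(y)$. Every boundary point has an active vector. For almost every $x$, each active vector satisfies $y_{L_b}(x)=y/(1-\varphi_b(y))$. Note that
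\begin{equation}\label{e:window}
\Bigl|\frac{\|y\|}b-1\Bigr|\le2\eta\quad\Longrightarrow\quad\Bigl|\frac{\|y\|}{b(1-\varphi_b(y))}-1\Bigr|\le5\eta .
\end{equation}
Consequently $y_{L_b}\in K^\circ$ almost everywhere on the two sets
\[
\Gamma_-:=\{Y_{L_b}<(1-5\eta)b\},\qquad\Gamma_+:=\{Y_{L_b}>(1+5\eta)b\}.
\]
We want to choose $b$ so that both are small. For $\gamma>0$ consider the compact convex sets
\begin{align*}
U_b&:=\{x\in L_b: d_x(y)\ge\eta/2\text{ for all }y\in K^\circ\text{ with }\|y\|<b\},\\
V_b(\gamma)&:=\{x\in L_b: d_x(y)\ge\gamma\|y\|/b\text{ for all }y\in K^\circ\text{ with }\|y\|>b\}.
\end{align*}
The key observation is that no point of $L_b$ is close to hyperplanes of both kinds.

\begin{lemma}\label{l:sep}
For every $b>0$ we have $L_b=U_b\cup V_b(\eta/4)$.
\end{lemma}

\begin{proof}
Otherwise there are $x\in L_b$ and $y_0,y_1\in K^\circ$ with $\|y_0\|<b<\|y_1\|$, $d_x(y_0)<\eta/2$ and $d_x(y_1)<\eta\|y_1\|/(4b)$. Choose $\alpha\in(0,1)$ such that $v=(1-\alpha)y_0+\alpha y_1$ has norm $b$. Then $\alpha\|y_1\|\le2b$, so $d_x(v)<\eta=\varphi_b(v)$. This contradicts $x\in L_b$.
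\end{proof}

\begin{proposition}\label{p:cut}
\begin{itemize}
\item[(a)] There is $b>0$ such that
\[
\int|Y_{L_b}/b-1|\de\mu_{L_b}\le5\eta+\frac5{\eta n}.
\]
\item[(b)] There is $0<b\le\max_{y\in K^\circ}\|y\|$ such that the convex set
\[
G:=\Bigl\{x\in L_b: d_x(y)\ge\frac{\eta^2}{96}\Bigl(1+\frac{\|y\|}b\Bigr)\text{ for all }y\in K^\circ\Bigr\}
\]
satisfies $\lambda_{L_b}(G)\ge1-2e^{-\eta^2n/32}$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The families $U_b$ and $V_b(\eta/4)$ have closed graphs, because the inequalities $\|y\|<b$ and $\|y\|>b$ are strict. Moreover $U_b=L_b$ for small $b$ and $V_b(\eta/4)=L_b$ for large $b$. By Lemmas \ref{l:sep} and \ref{l:conn}, for some $b$ both sets have volume at least $|L_b|/2$. Applying Lemma \ref{l:mink} to each of them gives
\[
\frac\eta2\,\mu_{L_b}(\Gamma_-)\le\frac{\log2}n,\qquad\frac\eta4\int_{\Gamma_+}\frac{Y_{L_b}}b\de\mu_{L_b}\le\frac{\log2}n .
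\]
The function $|Y_{L_b}/b-1|$ is at most $1$ on $\Gamma_-$, at most $Y_{L_b}/b$ on $\Gamma_+$ and at most $5\eta$ elsewhere. Since $6\log2<5$, this proves (a).

(b) Let $F_b^\pm$ be the set of $x\in\partial L_b$ having an active vector $y$ with $\pm(\|y\|-b)\ge0$. Up to the origin, the cone over $F_b^\pm$ is
\[
W_b^\pm=\bigl\{x\in L_b:\ \ip xy=(1-\varphi_b(y))\|x\|_{L_b}\text{ for some }y\in K^\circ,\ \pm(\|y\|-b)\ge0\bigr\}.
\]
These families have closed graphs and cover $L_b$. The norms of active vectors are bounded above and bounded away from zero, uniformly in $b$. So Lemma \ref{l:conn} yields $b$ with $\mu_{L_b}(F_b^\pm)\ge1/2$ for both signs. As $F_b^+\ne\emptyset$, we have $b\le\max_{K^\circ}\|y\|$. Put
\[
M^\pm:=\bigl\{x\in L_b: d_x(y)\ge\varphi_b(y)+\eta^2/16\text{ for all }y\in K^\circ,\ \pm(\|y\|-b)\ge0\bigr\}.
\]
Then $h_{M^\pm}(y_{L_b})\le1-\eta^2/16$ almost everywhere on $F_b^\pm$. By Lemma \ref{l:mink}, $\lambda_{L_b}(M^\pm)\le e^{-\eta^2n/32}$. Since $U_b\cap V_b(\eta^2/48)\subset G$, it remains to show that
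\[
L_b\setminus U_b\subset M^+\qquad\text{and}\qquad L_b\setminus V_b(\eta^2/48)\subset M^- .
\]

Let $x\in L_b$ and suppose that $d_x(y_0)<\eta/2$ with $y_0\in K^\circ$, $\|y_0\|<b$. Since $d_x\ge\varphi_b$, we must have $\|y_0\|<(1-\eta)b$. Let $y\in K^\circ$ have norm $(1+s)b$ with $s\ge0$, and choose $v\in[y_0,y]$ of norm $(1-\eta)b$. Then
\[
d_x(v)\ge\eta-\frac{\eta^2}8,\qquad d_x(v)-d_x(y_0)\ge\frac{3\eta}8,\qquad\frac{\|y-v\|}{\|v-y_0\|}\ge\frac{s+\eta}2 .
\]
As $d_x$ is affine,
\[
d_x(y)\ge\eta-\frac{\eta^2}8+\frac{3\eta(s+\eta)}{16}\ge\eta\Bigl(1+\frac s8\Bigr)+\frac{\eta^2}{16}.
\]
Hence $x\in M^+$.

Now let $x\in L_b$ and suppose that $d_x(y_1)<\eta^2\|y_1\|/(48b)$ with $y_1\in K^\circ$, $\|y_1\|>b$. As before, this forces $\|y_1\|>(1+\eta)b$. Given $y\in K^\circ$ with $\|y\|\le b$, choose $\alpha\in(0,1)$ such that $v=(1-\alpha)y+\alpha y_1$ has norm $(1+\eta)b$. Then $\alpha\|y_1\|\le3b$, and so
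\[
\eta+\eta^2/8\le d_x(v)\le d_x(y)+\eta^2/16 .
\]
Since $\varphi_b(y)\le\eta$, this shows that $x\in M^-$.
\end{proof}

\section{Proof of Theorem \ref{t:exp}}

Proposition \ref{p:cut}(b) confines the lengths of the relevant normals to a short interval. To make them exactly equal we reserve one coordinate, in which the normals will be adjusted.

Let $\eps\le1/10$. We prove the theorem with $1-7\eps$ in place of $1-\eps$, which is enough. We may assume that $\eps^4n$ exceeds a large absolute constant, since otherwise the claim is trivial.

After a rotation and a dilation, the largest centred ball in $K$ is $\B_2^n$ and it touches $\partial K$ at $\pm e_n$. Writing $x=(z,t)\in\R^{n-1}\times\R$, we then have $K\subset\{|t|\le1\}$ and $K^\circ\subset\B_2^n$. Define
\[
D:=\{y\in\R^{n-1}:(y,w)\in K^\circ\text{ for some }|w|\le\eps\},\qquad Q:=D^\circ\subset\R^{n-1}.
\]
These are symmetric convex bodies and $D\subset\B_2^{n-1}$. If $(z,t)\in K$, then $\|z\|_Q\le1+\eps$. The next lemma is an approximate converse.

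\begin{lemma}\label{l:sec}
The convex set $Q_0:=\{z\in Q:\|(z,0)\|_K\le1+\eps\}$ satisfies
\[
\lambda_Q(Q\setminus Q_0)\le2e^{-\eps^2(n-1)/2}.
\]
\end{lemma}

\begin{proof}
Define $D_\pm$ like $D$, but with $0\le\pm w\le\eps$. Then $D=D_+\cup D_-$ and $D_-=-D_+$. By symmetry, $\mu_Q(y_Q\in D_\pm)\ge1/2$. By Lemma \ref{l:mink}, each of the sets $N_\pm:=\{z\in Q:h_{D_\pm}(z)\le1-\eps^2\}$ has $\lambda_Q$-measure at most $e^{-\eps^2(n-1)/2}$.

Let $z\in Q\setminus Q_0$. There is $(y_1,w_1)\in K^\circ$ with $\ip z{y_1}>1+\eps$. Then $y_1\notin D$, so $\eps<|w_1|\le1$. Suppose that $w_1>0$, and take any $(y,w)\in K^\circ$ with $-\eps\le w\le0$. For $\alpha=(\eps-w)/(w_1-w)\in[\eps,1)$ we have $(1-\alpha)y+\alpha y_1\in D$. Hence
\[
(1-\alpha)\ip zy+\alpha(1+\eps)\le1,
\]
which gives $\ip zy\le1-\eps^2$. So $z\in N_-$. In the same way, $w_1<0$ gives $z\in N_+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exp}]
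Apply Proposition \ref{p:cut}(b) to $Q\subset\R^{n-1}$ with $\eta:=\eps^2/20$, and put $\gamma:=\eta^2/96$. We obtain $b\le1$, a body $Q'$ with $(1-2\eta)Q\subset Q'\subset Q$, and a set $G\subset Q'$. Since $(1-2\eta)^{-1}\le e^{\eps^2/5}$, Lemma \ref{l:sec} gives
\begin{equation}\label{e:p}
p:=1-\lambda_{Q'}(G\cap Q_0)\le4e^{-c\eps^4n}.
\end{equation}

We first construct the body. Let $\beta:=(\eps^2+(1+5\eta)^2b^2)^{1/2}$ and $\tilde y:=y/(1-\varphi_b(y))$. Define the compact symmetric sets
\begin{gather*}
S_1:=\Bigl\{\bigl(\tilde y,\pm\sqrt{\beta^2-\|\tilde y\|^2}\bigr): y\in D,\ \bigl|\|y\|/b-1\bigr|\le2\eta\Bigr\},\\
S_2:=D\times\{\pm\eps\},\qquad S_3:=(1+3\eps)^{-1}K^\circ .
\end{gather*}
In the definition of $S_1$ we have $\eps^2\le\beta^2-\|\tilde y\|^2\le\eps^2+20\eta b^2\le2\eps^2$, by \eqref{e:window}. All points of $S_1$ have norm $\beta$. Put
\[
Z:=(S_1\cup S_2)^\circ,\qquad L:=(S_1\cup S_2\cup S_3)^\circ=Z\cap(1+3\eps)K .
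\]
The first components of the points of $S_1\cup S_2$ form a set whose polar is $Q'$. Therefore
\begin{equation}\label{e:Z}
\|z\|_{Q'}+\eps|t|\le\|(z,t)\|_Z\le\|z\|_{Q'}+2\eps|t|.
\end{equation}
On $K$ the right-hand side is at most $(1+\eps)/(1-2\eta)+2\eps\le1+4\eps$. Thus $(1+3\eps)^{-1}L$ lies between $(1-7\eps)K$ and $K$, and it suffices to prove the estimates for $L$.

Next we find a convex subset that fills almost all of $L$. Let $\tau:=\gamma/(2\eps)\le\eps$ and
\[
M:=\{(z,t)\in Z: z\in G\cap Q_0,\ |t|\le\tau\}.
\]
Since $\|e_n\|_K=1$, we have $M\subset(1+2\eps)K$, so $M\subset L$.

By \eqref{e:Z}, the chord of $Z$ over $z\in Q'$ has length between $(1-\|z\|_{Q'})/\eps$ and twice this number. Under $\lambda_{Q'}$, the variable $1-\|z\|_{Q'}$ has mean $1/n$ and second moment at most $2/n^2$. Hence $|Z|\ge|Q'|/(\eps n)$. By the Cauchy--Schwarz inequality, the part of $Z$ with $z\notin G\cap Q_0$ has volume at most $3\sqrt p\,|Z|$. The part with $|t|>\tau$ has volume at most
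\[
2|Q'|\int_\tau^{1/\eps}(1-\eps t)^{n-1}\de t\le2e^{-\gamma n/2}|Z| .
\]
With \eqref{e:p} this yields
\begin{equation}\label{e:M}
\log(|L|/|M|)\le\log(|Z|/|M|)\le Ce^{-c\eps^4n}.
\end{equation}

Almost everywhere $y_L\in S_1\cup S_2\cup S_3$. We claim that
\begin{equation}\label{e:slack}
1-h_M(v)\ge\frac\gamma2\max\{1,\|v\|/\beta\},\qquad v\in S_2\cup S_3 .
\end{equation}
If $v=(y,\pm\eps)\in S_2$, the definition of $G$ gives $1-h_M(v)\ge\gamma(1+\|y\|/b)-\gamma/2$. Also $\|v\|/\beta\le1+\|y\|/b$, because $\beta\ge\max\{b,\eps\}$. If $v\in S_3$, then $1-h_M(v)\ge\eps/2$ and $\|v\|/\beta\le1/\eps$. As $\gamma\le\eps^2$, the claim follows in both cases.

Finally, Lemma \ref{l:mink}, \eqref{e:M} and \eqref{e:slack} give
\[
\int_{\{Y_L\ne\beta\}}\max\{1,Y_L/\beta\}\de\mu_L\le\frac2{\gamma n}\log\frac{|L|}{|M|}\le Ce^{-c\eps^4n}.
\]
This bounds $\mu_L(Y_L\ne\beta)$ and, by \eqref{e:beta}, also $\Delta(L)$. Their sum bounds $\sigma_L(Y_L\ne\beta)$.
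\end{proof}

\section{Proofs of Theorem \ref{t:poly} and Proposition \ref{p:sharp}}

\begin{proof}[Proof of Theorem \ref{t:poly}]
Apply Proposition \ref{p:cut}(a) with $\eta=\eps/10$. By \eqref{e:beta} and $\eps^2n\le1$, we get $\Delta(L_b)\le\eps/2+50/(\eps n)\le51/(\eps n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sharp}]
The hypotheses force $n\ge16$. Split $x=(x',x'')$ and $y_L=(y',y'')$ according to $\R^k\times\R^{n-k}$, and let $\kappa:=k/n\in[1/3,1/2]$. Since $(1-\eps)K\subset L\subset K$,
\begin{equation}\label{e:prod}
1\le h_K(y_L)=\|y'\|+n\|y''\|\le1+2\eps .
\end{equation}
In particular $Y_L\le2$, so $\Delta(L)\ge\frac14\int|Y_L-\overline Y_L|\de\mu_L$.

Let $u(x):=\log(n\|x'\|/\|x''\|)$, a function that is constant on rays. Under $\lambda_K$, the variables $\|x'\|^k$ and $(\|x''\|/n)^{n-k}$ are independent and uniform on $[0,1]$. Hence, for $s\ge0$,
\begin{equation}\label{e:u}
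\lambda_K(u\ge s)=\kappa e^{-(n-k)s},\qquad\lambda_K(u\le-s)=(1-\kappa)e^{-ks}.
\end{equation}

(a) Put $\xi:=\ip{x'}{y'}$. Then $\xi\le\|y'\|$ and $1-\xi\le n\|y''\|$. By \eqref{e:prod}, it follows that $|Y_L-\xi|\le2\eps+2/n\le4\eps$.

The vector field $w(x):=((1-\kappa)x',-\kappa x'')$ has zero divergence, $\ip{\nabla u}w=1$ and $\ip w{y_L}=\xi-\kappa$. By the divergence theorem, $\int\xi\de\mu_L=\kappa$. Let $f$ be the truncation of $u$ to $[-12\eps,12\eps]$. The divergence theorem for the Lipschitz field $fw$, together with \eqref{e:u}, gives
\[
n\int f\,(\xi-\kappa)\de\mu_L=\lambda_L(|u|<12\eps)\ge1-e^{2\eps n}e^{-4\eps n}\ge\frac12 .
\]
Thus $\int|\xi-\kappa|\de\mu_L\ge1/(24\eps n)$, and
\[
\int|Y_L-\overline Y_L|\de\mu_L\ge\frac1{24\eps n}-8\eps\ge\frac1{50\eps n}.
\]

(b) Let $s:=16\eps\le1$, so that $1-e^{-s}\ge8\eps$. If $x\in\partial L$ and $u(x)\ge s$, then $1=\ip x{y_L}\le\|y'\|+e^{-s}n\|y''\|$. By \eqref{e:prod} this gives $n\|y''\|\le1/4$, and so $Y_L\ge3/4$. If $u(x)\le-s$, the same argument gives $\|y'\|\le1/4$, and so $Y_L\le1/2$. By \eqref{e:u}, each of these two events has $\mu_L$-measure at least $\frac13(1-\eps)^ne^{-sn}$. Since $\eps n\ge1$, the claim follows.
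\end{proof}

\section{Proof of Theorem \ref{t:pos}}

We begin with the two lower bounds for the overlap.

\begin{proof}[Proof of Theorem \ref{t:pos}(a)]
Dilate $K$ so that $\lambda_K$ has the identity as covariance matrix. Then $h_K\ge1$ on the unit sphere, so $Y_K\le1$. Polar integration gives $\int\|x\|^2\de\mu_K=n+2$. Since $Y_K(x)\ge1/\|x\|$, we have $Y_K\ge(2n+4)^{-1/2}$ with probability at least $1/2$. By \eqref{e:tv},
\[
1-\Delta(K)\ge\max\Bigl\{\overline Y_K,\ \frac12\min\Bigl\{1,\frac1{\overline Y_K\sqrt{2n+4}}\Bigr\}\Bigr\}\ge cn^{-1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pos}(b)]
If $1-\Delta(K)\ge1/32$, take $L=K$. Otherwise let $b:=\overline Y_K$ and $\eta:=\min\{\eps,1/n\}/10$, and take the body $L:=L_b$ of Section \ref{s:cut}. By \eqref{e:tv},
\[
\int_{\{Y_K\ge16b\}}\frac{Y_K}b\de\mu_K\ge1-16(1-\Delta(K))\ge\frac12 .
\]
By Lemma \ref{l:mink}, the convex set
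\[
M:=\{x\in K: d_x(y)\ge\eta\|y\|/(8b)\text{ for all }y\in K^\circ,\ \|y\|\ge16b\}
\]
therefore has volume at most $e^{-\eta n/16}|K|$.

For $0\ne y\in K^\circ$, the width of $K$ in the direction of $y$ is at most $2/\|y\|$. By Cauchy's formula $|K|\le\Ha(\partial K)/\|y\|$, that is, $\|y\|\le nb$.

Let $x\in K\setminus M$, and let $y$ violate the defining inequality of $M$. Then $\ip xy>1-\eta n/8>0$. The radial projection $\hat x\in\partial L$ of $x$ is a multiple of $x$ by a factor at least $1-2\eta$. Hence
\[
d_{\hat x}(y)\le d_x(y)+2\eta<\eta\|y\|/(4b).
\]
By Lemma \ref{l:sep}, $\hat x\in U_b$. Since almost no point of $\Gamma_-$ lies in $U_b$, we obtain
\[
\mu_L(Y_L\ge b/2)\ge(1-2\eta)^n(1-e^{-\eta n/16})\ge c\eta n .
\]
Surface area is monotone on convex bodies and $|L|\ge|K|/2$, so $\overline Y_L\le2b$. Now \eqref{e:tv} gives $1-\Delta(L)\ge c\eta n/4$.
\end{proof}

For part (c) we may assume that $n$ is large. We construct a body whose flat part has little cone measure but accounts for most of the projection in every direction. Let $u_1,\dots,u_{2n}$ be as in \eqref{e:kashin}. For large $n$ no two of them are parallel, since $u_i=\pm u_j$ would make the sum in \eqref{e:kashin} equal to $2$ at $e=u_j$. Put
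\[
\psi(s):=-3\log(1-s^2),\qquad\Psi(x):=\sum_{j=1}^{2n}\psi(\ip x{u_j}),
\]
with $\psi=\infty$ outside $(-1,1)$. For $E>0$ and $a\in(0,\infty)^{2n}$ let
\[
K(E,a):=\{x:\Psi(x)\le E,\ |\ip x{u_j}|\le a_j\text{ for all }j\}.
\]
We choose the parameters as in Minkowski's variational solution of his existence problem. With $\tau:=n^{-1/4}$, let $(E,a)$ maximize
\[
\Phi(E,a):=\log|K(E,a)|-E-\tau\sum_{j=1}^{2n}a_j .
\]
A maximizer exists, since $\Phi$ is continuous and tends to $-\infty$ when any parameter tends to $0$ or $\infty$. Clearly $a_j\le1$ for all $j$. From now on $K:=K(E,a)$ and $O:=\{\Psi\le E\}$.

\begin{lemma}\label{l:facets}
The sets $F_j:=K\cap\{|\ip x{u_j}|=a_j\}$ satisfy $\Ha(F_j)=\tau|K|$. Moreover $E\ge c_1n$.
\end{lemma}

\begin{proof}
Let $K_j$ be defined like $K$, but without the $j$-th slab, and let $v(s)$ be the area of $K_j\cap\{\ip x{u_j}=s\}$. Then $|K|=2\int_0^{a_j}v$, and $v$ is continuous on its support. Decreasing $a_j$ cannot increase $\Phi$, so $2v(a_j)\ge\tau|K|>0$. As $O$ is strictly convex, $K_j$ has no facet orthogonal to $u_j$. Hence $a_j$ is interior to the support of $v$. So $\Phi$ is differentiable in $a_j$, and $2v(a_j)=\tau|K|$.

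For $a'=(\frac12,\dots,\frac12)$, the constraint $\Psi\le2n$ in $K(2n,a')$ is redundant. The map $x\mapsto(\ip x{u_j})_j$ multiplies lengths by $\sqrt2$, so Vaaler's theorem gives $|K(2n,a')|\ge2^{-n/2}$. Thus $\log|K|\ge\Phi(2n,a')\ge-4n$. On the other hand $\Psi(x)\ge6\|x\|^2$, so $|K|\le(CE/n)^{n/2}$. Hence $E\ge c_1n$.
\end{proof}

\begin{lemma}\label{l:shift}
There is an absolute constant $\rho>0$ such that $|K\cap(O-\rho e)|\ge|K|/16$ for every unit vector $e$.
\end{lemma}

\begin{proof}
Maximality in $E$ gives $\lambda_K(\Psi\le E-q)\le e^{-q}$ for $q\ge0$. We combine this with a midpoint argument of the kind used for uniformly convex bodies (compare \cite{GM}). Let $s\in[\frac12,1)$ and $S:=K\cap\{\ip x{u_j}\ge s\}$. For $x,x'\in S$, the point $(x-x')/2$ lies in $K$ and satisfies $\Psi\le E-\psi(s)+\psi(\frac12)$. Indeed, its $j$-th term is at most $\psi(\frac12)$, and the other terms are bounded by convexity. By the Brunn--Minkowski inequality,
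\[
\lambda_K(S)\le\lambda_K\bigl(\tfrac12(S-S)\bigr)\le e^{\psi(1/2)-\psi(s)}\le C(1-s)^3 .
\]
Hence $\int(1-|\ip x{u_j}|)^{-2}\de\lambda_K\le C$. It follows that
\[
R(x):=\sum_{j=1}^{2n}\frac{\ip{u_j}e^2}{(1-|\ip x{u_j}|)^2}\qquad\text{satisfies}\qquad\int R\de\lambda_K\le C_1 .
\]
On $(1-1/n)K$, which has measure at least $1/4$, we have $\Psi\le(1-1/n)E\le E-c_1$. So with probability at least $1/8$, both $\Psi(x)\le E-c_1$ and $R(x)\le8C_1$.

Take such an $x$, and let $\rho^2:=\min\{1/(32C_1),\,c_1/(96C_1)\}$. Then $\rho|\ip{u_j}e|\le(1-|\ip x{u_j}|)/2$ for all $j$. Since $\psi''(s)\le6(1-|s|)^{-2}$,
\[
\Psi(x+\rho e)+\Psi(x-\rho e)\le2\Psi(x)+24\rho^2R(x)\le2E .
\]
So one of the points $x\pm\rho e$ lies in $O$. By symmetry, the events $x+\rho e\in O$ and $x-\rho e\in O$ have the same probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pos}(c)]
We may assume that $\eps n\le1/2$, so that $(1-\eps)^n\ge1/2$. Put
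\[
O':=(1-\eps)O,\qquad L':=L\cap O'\supset(1-\eps)K,\qquad A:=\partial L\setminus\operatorname{int}O'.
\]
We show that $A$ carries most of the cone measure but, in every position, little of the surface measure.

If $x\in\partial L\setminus A$, then $\|x\|_O<1-\eps\le\|x\|_K$. So the ray through $x$ meets $\partial K$ in $\bigcup_jF_j$. By Lemma \ref{l:facets},
\begin{equation}\label{e:cone}
1-\mu_L(A)\le\frac1{n|L|}\sum_{j=1}^{2n}a_j\Ha(F_j)\le4\tau .
\end{equation}

Fix a unit vector $e$ and let $M:=L'\cap(O'-(1-\eps)\rho e)$. By Lemma \ref{l:shift}, $|M|\ge|K|/32$. At almost every $x\in\partial L'\cap\partial O'$, the normal $\nu$ of $L'$ is also a normal of $O'$. Thus $h_M(\nu)\le\ip x\nu-(1-\eps)\rho\ip\nu e$ there. We apply Lemma \ref{l:mink} to $M\subset L'$, keeping only the part where $\ip\nu e>0$, and repeat the argument with $-e$. This gives
\[
\int_{\partial L'\cap\partial O'}|\ip\nu e|\de\Ha\le C|K| .
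\]
The surfaces $\partial L$ and $\partial L'$ agree in the interior of $O'$. By Cauchy's formula, therefore,
\[
\int_A|\ip\nu e|\de\Ha\le2|\pi_eL|-2|\pi_eL'|+C|K|\le2\eps n|\pi_eK|+C|K| .
\]
On the other hand, Lemma \ref{l:facets} and \eqref{e:kashin} give
\[
2|\pi_eK|\ge\tau|K|\sum_{j=1}^{2n}|\ip{u_j}e|\ge c_0n^{1/4}|K| .
\]
Since $|\pi_eK|\le2|\pi_eL|$, we conclude that
\begin{equation}\label{e:shadow}
\int_A|\ip\nu e|\de\Ha\le C(n^{-1/4}+\eps n)\int_{\partial L}|\ip\nu e|\de\Ha .
\end{equation}
By homogeneity this holds for all $e\in\R^n$.

A map $T\in\mathrm{GL}(n)$ multiplies the area element by $|\det T|\,\|(T^{-1})^*\nu\|$. Up to a constant factor, this is the expectation of $|\ip\nu{T^{-1}g}|$ for a standard Gaussian vector $g$. Averaging \eqref{e:shadow} over $e=T^{-1}g$ yields $\sigma_{TL}(TA)\le C(n^{-1/4}+\eps n)$. The cone measure is linearly invariant, so $\mu_{TL}(TA)\ge1-4n^{-1/4}$ by \eqref{e:cone}. The difference of these two bounds proves (c).
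\end{proof}

\begin{thebibliography}{99}\small
\bibitem{GM} M. Gromov and V. D. Milman, Generalization of the spherical isoperimetric inequality to uniformly convex Banach spaces, \emph{Compositio Math.} 62 (1987).
\bibitem{HPT} J. H\"orrmann, J. Prochno and C. Th\"ale, On the isotropic constant of random polytopes with vertices on an $\ell_p$-sphere, \emph{J. Geom. Anal.} 28 (2018).
\bibitem{KMP} Z. Kabluchko, A. Marynych and J. Prochno, Intrinsic volumes of $\ell_p$-balls and a continuum of Maxwell--Poincar\'e--Borel laws for their curvature measures, arXiv:2605.11995.
\bibitem{Ka} B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41 (1977).
\bibitem{Kl} B. Klartag, On convex perturbations with a bounded isotropic constant, \emph{Geom. Funct. Anal.} 16 (2006).
\bibitem{KL} B. Klartag and J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, arXiv:2412.15044.
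\bibitem{KM} A. V. Kolesnikov and E. Milman, Remarks on the KLS conjecture and Hardy-type inequalities, arXiv:1405.0617.
\bibitem{N} A. Naor, The surface measure and cone measure on the sphere of $\ell_p^n$, \emph{Trans. Amer. Math. Soc.} 359 (2007).
\bibitem{N2} A. Naor, \emph{Extension, Separation and Isomorphic Reverse Isoperimetry}, Mem. Eur. Math. Soc., 2024.
\bibitem{NR} A. Naor and D. Romik, Projecting the surface measure of the sphere of $\ell_p^n$, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 39 (2003).
\bibitem{PTT} J. Prochno, C. Th\"ale and N. Turchi, The isotropic constant of random polytopes with vertices on convex surfaces, arXiv:1807.02396.
\bibitem{RR} S. T. Rachev and L. R\"uschendorf, Approximate independence of distributions on spheres and their stability properties, \emph{Ann. Probab.} 19 (1991).
\bibitem{Sch} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
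\bibitem{V} J. D. Vaaler, A geometric inequality with applications to linear forms, \emph{Pacific J. Math.} 83 (1979).
\end{thebibliography}
\end{document}
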